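\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{Weighted Rank Functions of Graphs as Entropy Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted rank function of a matroid lies on the boundary of the submodularity cone, and one would like to know for which weights it is entropic. We answer the version of this question for sources with memory, for every graphic matroid and arbitrary non-negative real weights. We prove that three conditions are equivalent: the function is the entropy rate function of a stationary finite alphabet source with trivial tail; it is the entropy rate function of a stationary coding of an i.i.d.\ process; and the weights are interlaced by sums of logarithmic Mahler measures, in a pattern read off from the 3-connected components that appear as the edges are deleted in order of weight. For instance, series-parallel graphs allow all weights, while on $K_4$ the condition is that such a sum lies between the two smallest weights. The necessity proof recovers a compact group and an automorphism of it from equalities between entropy rates.
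\end{abstract}

\section*{Introduction}
The joint entropies of $n$ random variables form a point of the submodularity cone $\Gamma_n$. The points that arise in this way form the entropic region $\Gamma_n^*$. On the boundary of the cone, membership in $\Gamma_n^*$ has an arithmetic character. Zhang and Yeung \cite{zy97} showed that $c$ times the rank function of a triangle is entropic only when $c$ is the logarithm of an integer. Mat\'u\v{s} \cite{matus} showed that the distributions representing the graph $K_4$ come from finite groups.

Rashid, Ghasemi and Ebrahimi \cite{rge} proposed the weighted rank functions of matroids as a family of boundary points to study, and asked for which weights they are entropic. Extending a result of Abbe and Spirkl \cite{as}, they proved that integer weights on binary matroids are entropic. They also proved that a constant weight on a graph with a cycle of length at least three is entropic exactly when it is the logarithm of an integer. General real weights lead to faces of $\Gamma_n$ of high dimension. The recent classification of He and Chen \cite{hc} concerns faces of dimension two, and for the face of dimension three that contains the weighted triangle, \cite{tt} records only inner and outer bounds.

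In this work we let the source have memory and replace entropy by entropy rate. We require a trivial tail $\sigma$-field, which rules out time sharing by a common clock. For these sources we determine all realizable weights on all graphs. The logarithms of integers are replaced by logarithmic Mahler measures of integer polynomials. The weights need not be such numbers, but such numbers have to fit between them, and have to satisfy a divisibility condition.

The main difficulty is that a vanishing conditional entropy rate does not give a functional dependence, so there is no multiplication table to start from. We build an infinite exchangeable array and take its symmetry group. The plan is modeled on the group configuration theorem of model theory \cite{pillay}, and the spectral construction of the group is close to the work of Lov\'asz and Szegedy on graphons \cite{ls}. The relation between Mahler measures and group automorphisms is classical \cite{lind,lsw}. Pairwise independent processes, one of which is a continuous function of the other two, were studied in \cite{jr}. Our construction uses measurable functions, which exist at every rate.

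We first review the definitions and state the results. Then we give the proofs, and we end with a discussion of the hypotheses.

\section*{Preliminaries}
All logarithms are in base $2$.

\subsection{Graphs and Matroids}
Let $G$ be a finite graph with edge set $E$, and let $w:E\to\mathbb{R}^{\geq0}$. Parallel edges are allowed. Loops have rank zero and are ignored. The \emph{weighted rank} $\phi_w(F)$ of $F\subseteq E$ is the largest weight of a forest in $F$. If $r$ is the rank function of the graphic matroid, the greedy algorithm gives
\begin{equation}\label{eq:layers}
\phi_w(F)=\int_0^\infty r(\{f\in F:w(f)>t\})\,dt .
\end{equation}

Let $H$ be a 2-connected graph with at least three vertices. A \emph{decomposition} of $H$ is a family of graphs on subsets of $V(H)$, called \emph{pieces}, with the following properties.
\begin{itemize}
\item Each piece is a cycle of length at least three or a simple 3-connected graph.
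\item The pieces can be listed so that each one after the first meets the union of the earlier ones exactly in one edge and its ends.
\item Adjacent vertices of $H$ are adjacent in some piece. Each edge of a piece joins adjacent vertices of $H$ or lies in a second piece.
\end{itemize}
By Tutte's theorem \cite{tutte}, decompositions exist and all have the same 3-connected pieces. We call these the \emph{cores} of $H$. There are none exactly when $H$ is series-parallel, that is, has no $K_4$ minor. A graph on two vertices has no cores. The vertices of a core of a 2-connected subgraph of $H$ lie in a unique core of $H$.

If $N$ is a core, then $H$ is obtained from $N$ by replacing each edge $pq$ with a subgraph, the \emph{network} of $pq$. This network contains $p$ and $q$, meets the rest of $H$ only there, and has each of its edges on a $p$--$q$ path.

\subsection{Mahler Measure}
The \emph{logarithmic Mahler measure} of a non-zero $p\in\Z[t]$ is $\mathrm{m}(p)=\int_0^1\log|p(e^{2\pi i\theta})|\,d\theta\geq0$. Let $\M$ be the set of finite values of sums $\sum_i\mathrm{m}(p_i)$ with at most countably many terms. It is closed under addition and contains $\log k$ for every positive integer $k$. We write
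\[ s\preceq t\quad\text{if}\quad t-s\in\M . \]
This is a partial order, and $s\preceq t$ implies $s\le t$.

Lehmer's conjecture \cite{lehmer} asserts that the positive values of $\mathrm{m}$ are bounded away from zero. If it holds, then $\M$ is the countable set of values of $\mathrm{m}$. If it fails, then $\M=[0,\infty)$. Our main theorem does not assume either alternative.

\begin{proposition}[\cite{lind,lsw}]\label{prop:mahler}
The entropy of an automorphism of a compact metrizable abelian group lies in $\M\cup\{\infty\}$. Every positive element of $\M$ is the entropy of such an automorphism which is isomorphic to an i.i.d.\ process.
\end{proposition}

The first statement is Yuzvinskii's formula, applied along a filtration of the dual module. For the second, take the product of the duals of $\Z[t^{\pm1}]/(p_i)$, with $p_i$ irreducible and $\mathrm{m}(p_i)>0$. This automorphism is ergodic, and hence Bernoulli.

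\subsection{Information Theory}
We use the language of ergodic theory \cite{glasner}. A \emph{system} is a standard probability space with an invertible measure preserving map $T$. A \emph{variable} is a $T$-invariant sub-$\sigma$-algebra, or a random element that generates it, such as the whole trajectory of a stationary process. We write $h(X|Y)$ for the conditional Kolmogorov--Sinai entropy, which is the conditional entropy rate for finite alphabet processes. If $h(X)<\infty$, put $I(X;Y|Z)=h(X|Z)-h(X|Y,Z)$. The chain rule and the Shannon inequalities hold, and conditional independence implies $I=0$.

We say that $Y$ \emph{determines} $X$ if $h(X|Y)=0$. This is weaker than saying that $X$ is a function of $Y$. The \emph{closure} $\overline Y$ is the largest variable determined by $Y$, and $Y$ is \emph{closed} if $Y=\overline Y$. In a \emph{K-system} the trivial variable is closed. A finite alphabet process generates a K-system if and only if its tail $\sigma$-field is trivial.

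The next fact is a form of Thouvenot's lemma (see \cite{gtw}). We prove it in the Appendix.

\begin{proposition}\label{prop:ci}
Let $C\subseteq X$ be variables with $h(X)<\infty$ and $X\cap\overline C=C$. If $I(X;Y|C)=0$, then $X$ and $Y$ are conditionally independent given $C$.
\end{proposition}

Thus, in a K-system of finite entropy, $I(X;Y|C)=0$ means that $\overline X$ and $\overline Y$ are independent given $\overline C$. In particular, $I(X;Y)=0$ means that $X$ and $Y$ are independent, which we write as $X\perp Y$.

We also use Ornstein's theorem that i.i.d.\ processes of equal entropy are isomorphic, and Krieger's theorem that an ergodic system of finite entropy is generated by a finite alphabet process \cite{glasner}.

\section*{Problem Formulation and Results}
\begin{definition}
A set function $\phi$ on $E$ is \emph{K-entropic} if there are jointly stationary finite alphabet processes $(X_e)_{e\in E}$, with trivial joint tail $\sigma$-field, such that $h((X_e)_{e\in F})=\phi(F)$ for all $F\subseteq E$. It is \emph{B-entropic} if the processes can be taken to be stationary codings of one i.i.d.\ process.
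\end{definition}

Entropic functions are B-entropic, and B-entropic functions are K-entropic.

Order the edges of $G$ by non-decreasing weight, breaking ties arbitrarily. For an edge $e$, delete all earlier edges and let $G_e$ be the block containing $e$. Let $N$ be a core of $G_e$, and let $uv$ be the edge of $N$ whose network contains $e$. We call $u,v$ the \emph{poles}. The union of the networks of the other edges of $N$ is the \emph{cell} $R(e,N)$. A cell is 2-connected, and it stays connected when both poles are deleted. If $R(e,N')\subsetneq R(e,N)$, then $R(e,N')$ lies in a single network of $N$.

\begin{definition}
The weight $w$ is \emph{admissible} if there are numbers $\mu(e,N)\in\M$, one for each edge $e$ and each core $N$ of $G_e$, such that:
\begin{itemize}
\item[(A1)] $w(e)\le\mu(e,N)\le\mu(e,N')\le w(f)$ whenever $f\in R(e,N')\subseteq R(e,N)$, including the case $N'=N$;
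\item[(A2)] $\mu(e,N)\preceq\mu(f,N')$ whenever $e$ precedes $f$ and $V(N')\subseteq V(N)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
For every graph $G$ and every $w:E\to\mathbb{R}^{\geq0}$, the following are equivalent:
\begin{itemize}
\item[(a)] $\phi_w$ is K-entropic;
\item[(b)] $\phi_w$ is B-entropic;
\item[(c)] $w$ is admissible.
\end{itemize}
\end{theorem}

The following cases show what the condition says.

\begin{corollary}\label{cor:cases}
Call $w$ realizable if $\phi_w$ is K-entropic, or equivalently B-entropic.
\begin{itemize}
\item[(i)] On a graph without a $K_4$ minor, every weight is realizable.
\item[(ii)] On any other graph, the constant weight $c$ is realizable if and only if $c\in\M$.
\item[(iii)] A weight on $K_4$ is realizable if and only if $\M$ meets the closed interval between its two smallest values, counted with multiplicity.
\item[(iv)] Let $n\ge4$ and $a_1\geq\dots\geq a_n\geq0$. The weight $w(ij)=\min(a_i,a_j)$ on $K_n$ is realizable if and only if $0\preceq a_n\preceq a_{n-1}\preceq\dots\preceq a_4$.
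\end{itemize}
\end{corollary}

For example, the constant weight $\log\frac{1+\sqrt5}{2}$ is realizable on every graph, although it is not entropic on a triangle. If Lehmer's conjecture fails, then $\mu(e,N)=w(e)$ shows that every weight on every graph is realizable. If it holds, then positive weights below an absolute constant are realizable only on graphs without a $K_4$ minor.

\section*{Technical Details of the Proofs}
We first prove that (c) implies (b). We then prove a rigidity lemma for entropy rates, and apply it to the cells of $G$ to show that (a) implies (c).

\subsection{The Construction}
\begin{lemma}\label{lem:star}
For every $c>0$ there are an i.i.d.\ process of entropy $c$, with law $\pi$, and a measurable operation $*$ commuting with the shift, with the following property. If $X,Y$ are independent with law $\pi$, then $X*Y$ has law $\pi$, is independent of $X$, and is independent of $Y$.
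\end{lemma}
\begin{proof}
Write $c=\sum_{k\geq1}1/n_k$ as an infinite series with positive integers $n_k$. Let $\pi_k$ be the law of a binary i.i.d.\ process of entropy $1/n_k$, and let $\pi=\prod_k\pi_k$.

A sample $p$ of $\pi_{k+1}$ defines, equivariantly under the shift, a partition of $\Z$ into ordered $n_k$-tuples. To see this, split its sample space into sets $D_1,\dots,D_{n_k}$ of equal measure. By ergodicity there are bijections $D_1\to D_l$, up to null sets, of the form $p\mapsto T^{t_l(p)}p$, with $t_1=0$. Take the tuples $(s+t_l(T^sp))_l$ for those $s$ with $T^sp\in D_1$, listed by increasing $s$.

Reading a sample of $\pi_k$ tuple by tuple gives an i.i.d.\ process of entropy $1$. Fix an isomorphism of this process with the uniform process on $\mathbb{F}_2^{\Z}$, and use it to transport addition. This gives an operation $+_p$ on samples of $\pi_k$. It does not depend on which tuple is numbered zero, because the isomorphism commutes with the shift. For almost every value of one argument, it preserves $\pi_k$ in the other. Define
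\[ (X*Y)_k=X_k+_{X_{k+1}}Y_k . \]
Given $X$, these coordinates are independent with laws $\pi_k$. Given $Y,X_{k+1},X_{k+2},\dots$, coordinate $k$ has law $\pi_k$ and all later coordinates are known. So $X*Y$ has law $\pi$ given $Y$ as well.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, (c) implies (b))]
Different blocks can use independent sources, so let $G$ be a block. Let $0=t_0<\dots<t_q$ include all the numbers $w(e)$ and $\mu(e,N)$. A \emph{noise} is a tuple $X$ of independent processes from Lemma \ref{lem:star}, one of entropy $t_i-t_{i-1}$ for each $i$. We write $X[s,t]$ for its part between the levels $s$ and $t$. We shall attach a noise $X_{pq}$ to every edge of every piece, and give an edge $e$ of $G$ with ends $p,q$ the variable
\[ Y_e=X_{pq}[0,w(e)] . \]
If $G$ has two vertices, one noise suffices.

\emph{The pieces.} Start from a decomposition of $G$, and give its pieces the \emph{starting level} $0$. Delete the edges of $G$ in order. Call an edge of a piece \emph{bare} if it is in no other piece and no remaining edge of $G$ joins its ends. After deleting $e$, repeat the following while there is a bare edge $uv$. If its piece is a cycle, discard the piece. If its piece is a core $N$, replace $N$ by a decomposition of $N-uv$, whose pieces get the starting level $\mu(e,N)$. Edges of this decomposition that are not in $N-uv$ are regarded as new objects. When no bare edge is left, the pieces form decompositions of the remaining blocks.

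When $N$ is replaced, $u,v$ are its poles and $R(e,N)$ has become a block. By (A1), all weights in this block are at least $\mu(e,N)$. Therefore, for every edge $f$, the pieces of $G_f$ have starting levels at most $w(f)$.

\emph{The noises.} We describe a recursive procedure. Its input is one of the decompositions introduced above, with starting level $s$, and a noise above level $s$ on one of its edges. It uses fresh i.i.d.\ processes to produce noises above $s$ on all its edges. Go through the pieces so that each has exactly one edge whose noise is already given.

For a cycle with given noise $X_0$, take fresh noises $X_1,\dots,X_{l-1}$ on all but one of the other edges. On the last edge put $X_{l-1}*(\cdots*(X_1*X_0))$, computed level by level. At each level, any $l$ of these $l+1$ processes are independent. They therefore carry all the entropy and determine the remaining one.

For a core $N$, list the numbers $\mu(e,N)$ in the order of the edges $e$. By (A2) they form a chain $s=\mu_0\preceq\mu_1\preceq\dots\preceq\mu_k$. By Proposition \ref{prop:mahler} and Ornstein's theorem, we can identify $X[\mu_{j-1},\mu_j]$ with a Haar element of a compact abelian group on which the shift acts as an automorphism. Give the vertices of $N$ independent Haar potentials $g_p$, subject to the value prescribed on the given edge. Put $X_{pq}[\mu_{j-1},\mu_j]=g_p-g_q$, where $p<q$ in a fixed order of the vertices. Use this formula also for all edges created later inside $N$. Above $\mu_k$, run the procedure on the decomposition of $N-uv$, and let $uv$ have an independent noise.

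Run the procedure on the decomposition of $G$, from a fresh noise. Every output is a stationary coding of i.i.d.\ processes.

\emph{Forests are independent.} We show by induction that, in each run, the noises on any forest are independent. Within one piece this holds layer by layer. Suppose that two parts are glued along $pq$, and that a forest consists of $F_1$ and $F_2$ on the two sides. One of these, say $F_2$, contains no $p$--$q$ path. Then $F_2+pq$ is a forest, so the noises on $F_2$ are independent of $X_{pq}$. The two sides are independent given $X_{pq}$. Hence the noises on $F_2$ are independent of those on $F_1$.

\emph{The first edge of a cycle is determined by the others.} Call a piece \emph{exact at level $\ell$} if, on each of its cycles, every $X_{pq}[0,\ell]$ is determined by the others. Below the starting level of a piece, all its noises are differences of potentials. So a cycle piece of $G_e$ is exact at every level $\ell\geq w(e)$, and a core $N$ of $G_e$ is exact at level $\mu(e,N)$.

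A cycle with first edge $e$ lies in $G_e$. Root the decomposition of $G_e$ at $e$. Give each piece the level $\mu(e,N)$, where $N$ is the last core on the way from $e$ to that piece, itself included. If there is no such core, give it the level $w(e)$. Every piece is exact at its level, and by (A1) the levels do not decrease away from $e$. Give the root edge the level $w(e)$, and give every other edge the level of the piece just above it.

We claim that if $pq$ has level $\ell$ and $Q$ is a $p$--$q$ path of $G_e-e$ below $pq$, then $(Y_f)_{f\in Q}$ determines $X_{pq}[0,\ell]$. If $Q$ is one edge $f$, then $\ell\le w(f)$ by (A1). Otherwise $Q$ traces a cycle through $pq$ in a piece just below $pq$. The claim follows from the exactness of that piece and induction. At the root, the claim says that $Y_e$ is determined by the rest of the cycle.

Repeatedly deleting the first edge of a cycle turns any $F\subseteq E$ into a forest of weight $\phi_w(F)$, as in \cite[Lemma 1]{rge}. It does not change the entropy. Hence $h((Y_e)_{e\in F})=\phi_w(F)$. Krieger's theorem replaces each $Y_e$ by a finite alphabet process.
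\end{proof}

\subsection{Hulls}
The following notion is a minimal sufficient statistic for rates. It is the analogue of a canonical base in model theory.

\begin{lemma}\label{lem:hull}
In a K-system of finite entropy, let $P\perp Q$ and let $(P,Q)$ determine $Y$. There is a closed variable $\alpha\subseteq\overline P$, the \emph{hull of $Y$ in $P$ against $Q$}, such that:
\begin{itemize}
\item[(i)] if $P\perp(Q,Q')$ and $(P,Q')$ determines $Y$, then $(\alpha,Q')$ determines $Y$;
\item[(ii)] if $(P,P')\perp Q$ and $(P',Q)$ determines $Y$, then $P'$ determines $\alpha$.
\end{itemize}
The hull does not change if $Q$ is replaced by such a $Q'$, or $P$ by such a $P'$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the closure of the variable generated by all $\mathbb{E}[g(Y,Q)\mid\overline P]$ with $g$ bounded. Then $(Y,Q)$ and $P$ are independent given $\alpha$, so $(\alpha,Q)$ determines $Y$. In (i),
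\[ h(Y|\alpha,Q')=I(P;Y|\alpha,Q')\le I(P;Q|\alpha,Q')=0 . \]
In (ii), $I(P;Y,Q|P')=I(P';Y,Q|P)=0$. By Proposition \ref{prop:ci}, $\mathbb{E}[g\mid\overline P]=\mathbb{E}[g\mid\overline P,\overline{P'}]=\mathbb{E}[g\mid\overline{P'}]$, so $\alpha\subseteq\overline{P'}$. After either replacement, (i) and (ii) show that the old and new hulls determine each other.
\end{proof}

\subsection{Compact Groups}
Let $\Gamma$ be a compact metrizable group with an automorphism $\sigma$. By a \emph{$\Gamma$-space} we mean a compact metrizable space $\X$ with a continuous action of $\Gamma$, an invariant probability measure, and a measure preserving homeomorphism $S$ such that $S(\gamma x)=\sigma(\gamma)Sx$. We write $h(\X)$ for the entropy of $S$.

\begin{lemma}\label{lem:twist}
Let $x$ be a random point of a $\Gamma$-space $\X$ with the invariant law, independent of a variable $C$. If $x\circ T=\gamma_CSx$, where $\gamma_C\in\Gamma$ is a function of $C$, then $h(x|C):=h(C,x|C)$ equals $h(\X)$.
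\end{lemma}
\begin{proof}
Given $C$, the points $x\circ T^i$ and $S^ix$ differ by a known element of $\Gamma$. Let $\mathcal P$ be a finite partition of $\X$ and $\epsilon>0$. The translates of $\mathcal P$ form a compact set of partitions, so there is a finite partition $\mathcal Q$ with $H(\gamma\mathcal P|\mathcal Q)<\epsilon$ for all $\gamma$. Hence, given $C$, the entropy rate of the $\mathcal P$-names of either sequence is at most $\epsilon$ plus the rate of the $\mathcal Q$-names of the other. Take suprema.
\end{proof}

In particular, replacing $S$ by $\gamma S$ does not change the entropy. For a transitive $\Gamma$-space we may therefore assume that $\X=\Gamma/H$, that $\sigma(H)=H$, and that $S$ is induced by $\sigma$. We record two standard consequences (compare \cite{yuz,berg}). For a closed $\sigma$-invariant subgroup $K$,
\begin{align}
h(\Gamma/H)&=h(\Gamma/K)+h(K/H)\qquad\text{if }H\subseteq K,\label{eq:add}\\
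h(\Gamma/H)&\geq h(K/(K\cap H)).\label{eq:berg}
\end{align}
For \eqref{eq:add}, choose a Borel section of $\Gamma\to\Gamma/K$ and apply Lemma \ref{lem:twist} to the $K$-space $K/H$. For \eqref{eq:berg}, take independent uniform $x\in KH/H$ and $\gamma\in\Gamma$. Then $\gamma x$ is uniform in $\Gamma/H$, and $h(\gamma x)\geq h(\gamma x|\gamma)=h(x)$.

Let $\Gamma^0$ be the identity component of $\Gamma$, and let $Z$ be the identity component of the center of $\Gamma^0$. For an open normal subgroup $L$ of $\Gamma$, let $\mathcal P$ be the partition of $\X$ into $L$-orbits, and put
\[ L_n=\bigcap_{0\le i<n}\sigma^{-i}L,\qquad \mathcal P_n=\bigvee_{0\le i<n}S^{-i}\mathcal P . \]

\begin{lemma}\label{lem:structure}
Let $\X$ be a $\Gamma$-space of finite entropy on which every open normal $\sigma$-invariant subgroup acts transitively. Then $h(\Gamma^0\backslash\X)=\log k$ for a positive integer $k$, and
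\[ h(\X)=h(Z/Z_\X)+\log k, \]
where $Z_\X$ is the kernel of the action of $Z$. For every small enough $L$, the number of cells of $\mathcal P_n$ and the number of $L_n$-orbits in $\X$ are each a constant multiple of $k^n$ for large $n$.
\end{lemma}
\begin{proof}
Assume $\X=\Gamma/H$ as above. This does not change $h(Z/Z_\X)$, by Lemma \ref{lem:twist} for the action of $\Gamma$ by conjugation. We apply \eqref{eq:add} to the chain $H\subseteq HZ\subseteq H\Gamma^0\subseteq\Gamma$.

\emph{The top step.} The partition $\mathcal P_n$ consists of $d_n$ cosets of an open subgroup, and $d_n$ divides $d_{n+1}$. The numbers $\log(d_{n+1}/d_n)$ decrease to the entropy rate $h(\mathcal P)$. So they are eventually constant, and $2^{h(\mathcal P)}$ is an integer. As $L$ shrinks, these rates increase to $h(\Gamma/H\Gamma^0)<\infty$. Thus they equal a fixed $\log k$ for small $L$.

The number of $L_n$-orbits is $[\Gamma:L_n]/[H:H\cap L_n]$. Put $L_\infty=\bigcap_{i\in\Z}\sigma^iL$. By the same argument, the two indices are eventually geometric, with exponents $h(\Gamma/L_\infty)$ and $h(H/(H\cap L_\infty))$. By \eqref{eq:add} the difference of these exponents is $h(\Gamma/HL_\infty)$, which lies between $h(\mathcal P)$ and $\log k$.

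\emph{The middle step.} By the structure theory of compact connected groups \cite[Ch.~9]{hm}, $\Gamma^0/Z$ is a quotient of a product $\Sigma$ of simply connected simple compact Lie groups, and $\sigma$ lifts to an automorphism permuting the factors. So $H\Gamma^0/HZ=\Sigma/H'$ for a closed invariant subgroup $H'$.

Suppose that a factor with an infinite orbit is not contained in $H'$. Then it has a circle subgroup not contained in $H'$. The images of this circle under the powers of $\sigma$ generate a closed subgroup $K\cong(\mathbb{R}/\Z)^{\Z}$. The dual of $K/(K\cap H')$ is a non-zero ideal of $\Z[t^{\pm1}]$, so it contains a free module. Thus $K/(K\cap H')$ maps onto the shift on $(\mathbb{R}/\Z)^\Z$ and has infinite entropy, contrary to \eqref{eq:berg}. Hence $\Sigma/H'$ is a quotient of the product of the factors with finite orbits. On that product $\sigma$ is equicontinuous, since it preserves the Killing metrics. So this step has entropy zero.

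\emph{The bottom step.} This step has entropy $h(Z/(Z\cap H))$. It remains to show that $Z\cap H$ is normal in $\Gamma$, for then it equals $Z_\X$. Let $\chi$ be a character of $Z$ that is trivial on $Z\cap H$. The $\Z[t^{\pm1}]$-module generated by $\chi$ is not free, because the entropy is finite. So it has finite rank as an abelian group. It is torsion-free, because $Z$ is connected. Its pointwise stabilizer in $\Gamma$ is therefore the stabilizer of finitely many characters, and is open and $\sigma$-invariant. The intersection $L$ of the conjugates of this stabilizer is transitive on $\X$ by hypothesis, so $\Gamma=HL$. Every $\Gamma$-conjugate of $\chi$ is thus an $H$-conjugate, and is trivial on $Z\cap H$.
\end{proof}

\begin{lemma}\label{lem:gcd}
Let $\X,\X'$ be as in Lemma \ref{lem:structure}, with integers $k,k'$. Let $(x,x')$ be a random point of $\X\times\X'$ whose conditional law given a variable $C$ is $\Gamma$-invariant, and suppose that $(x,x')\circ T=\gamma_CS(x,x')$. If $o$ is the $\Gamma$-orbit of $(x,x')$, then
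\[ h(x'|C,x,o)\geq\log\frac{k'}{\gcd(k,k')} . \]
\end{lemma}
\begin{proof}
Take $L$ small. Let $e_n$ be the number of $L_n$-orbits in $\X$, and let $d_n$ be the number of cells of $\mathcal P_n$ in $\X'$. Since $\Gamma$ permutes the cells of $\mathcal P$, the $\mathcal P$-name of length $n$ of $x'$ is equivalent, given $C$, to its cell in $\mathcal P_n$. Given $(C,x,o)$, this cell is uniform on an orbit of $\Gamma_xL_n$, where $\Gamma_x$ is the stabilizer of $x$. The subgroup $\Gamma_xL_n$ has index $e_n$, and $\Gamma$ is transitive on the $d_n$ cells. So the size of the orbit is a multiple of $d_n/\gcd(d_n,e_n)$. By Lemma \ref{lem:structure}, this is at least a positive constant times $(k'/\gcd(k,k'))^n$.
\end{proof}

\subsection{The Rigidity Lemma}
In the next lemma, it helps to picture $K_4$ on the vertices $1,2,u,v$, with $C,A,A',B,B',Y$ on the edges $12,1u,2u,1v,2v,uv$. The variables $a,b,d$ serve to compare two different cells. They may be trivial.

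\begin{lemma}\label{lem:rigid}
In a K-system of finite entropy, assume the following.
\begin{itemize}
\item[(H1)] Each of the families $(C,A,B)$, $(C,A',B')$, $(A,A')$, $(B,B')$ is independent. Given $C$, the variables $A,A'$ determine each other, and so do $B,B'$.
\item[(H2)] $Y$ is determined by $(A,B)$ and by $(A',B')$. The hull of $Y$ in $A$ against $B$ is $A$, and its hull in $B$ against $A$ is $B$.
\item[(H3)] $a\perp(A,B)$ and $a\perp b$. The variable $b$ is determined by $(a,Y)$ and by $(d,B)$. The variable $d$ is determined by $(a,A)$, and $h(d)\le h(b)$.
\end{itemize}
Then there is $\mu\in\M$ with
\[ h(Y)\le\mu,\qquad h(b)\preceq\mu,\qquad\mu\preceq h(A),\qquad\mu\preceq h(B). \]
\end{lemma}
\begin{proof}
\emph{Step 1: a copy.} As in the copy lemma of \cite{zy98}, join two copies $\Omega_1,\Omega_2$ of the system independently over $F=\overline{(A,B)}$. We have $I(\Omega_2;\overline{\Omega_1}|F)=0$. By Proposition \ref{prop:ci}, $\Omega_2$ and $\overline{\Omega_1}$ are independent given $F$, and hence given $\Omega_1$. So $\overline{\Omega_1}=\Omega_1$, and likewise $\overline{\Omega_2}=\Omega_2$. The new system is therefore a K-system, and closures and hulls within each copy are unchanged. Take $a,b,d$ from the first copy and $C,A',B'$ from the second. The hypotheses still hold, and now $a\perp(C,A,B)$.

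Replace $C$ by its closure, and put $U=\overline{(C,A,a)}$ and $V=\overline{(C,B)}$. Then $U$ contains $A'$ and $d$, and $V$ contains $B'$. Also $U$ and $V$ are independent given $C$. Let $\pi_c,\pi'_c$ be their conditional laws given $C=c$.

\emph{Step 2: an array.} Sample $C$. Given $C$, sample independent copies $U_1,U_2,\dots$ of $U$ and $V_1,V_2,\dots$ of $V$. Given all these, sample independent pairs $(Y_{ij},b_{ij})$ from the conditional law of $(Y,b)$ given $(U,V)=(U_i,V_j)$. The conditional laws are equivariant, so this is a system. Write $a_i,A_i,\dots$ for the parts of $U_i$, and similarly for $V_j$.

The array $\W=(a_i,Y_{ij},b_{ij})_{i,j}$ is determined by each of
\[ \mathcal S=(a_i,A_i,B_j)_{i,j},\qquad \mathcal S'=(a_i,A'_i,B'_j)_{i,j}. \]
Each of $(a,A)$, $(a,A')$, $B$, $B'$ is independent of $C$. So the members of $\mathcal S$, or of $\mathcal S'$, that do not belong to $V_1$ are jointly independent of $V_1$. Using $B\perp B'$, we get
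\[ I(V_1;\W)=I(B_1;\W)+I(V_1;\W|B_1)\le I(B_1;\mathcal S')+I(V_1;\mathcal S|B_1)=0 . \]
In the same way,
\[ I(U_1;\W|a_1)\le I(A_1;\mathcal S'|a_1)+I(U_1;\mathcal S|a_1,A_1)=0 . \]
Since $V_1$ generates a K-system, Proposition \ref{prop:ci} gives $V_1\perp\W$. In particular $(a,Y,b)\perp V$. We conclude:
\begin{itemize}
\item[($\dagger$)] A common function of $\W$ and $V_1$ is constant. A common function of $\W$ and $U_1$ is determined by $a_1$.
\end{itemize}

\emph{Step 3: spectral coordinates.} Choose a countable, shift invariant, generating algebra of sets in the range of $Y$, and another in the range of $b$. For $D$ in the first, let $\kappa_D(u,v)=\Pr(Y\in D\mid U=u,V=v)$. For $D$ in the second, use $b$ in place of $Y$, here and below. For almost every $c$, the kernel $\kappa_D$ defines a Hilbert--Schmidt operator $L^2(\pi'_c)\to L^2(\pi_c)$. Write its singular value decomposition as
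\begin{equation}\label{eq:svd}
\kappa_D(u,v)=\sum_{\lambda>0}\lambda\,\langle\varphi^{D,\lambda}(u),\psi^{D,\lambda}(v)\rangle .
\end{equation}
Here $\lambda$ has multiplicity $n_{D,\lambda}$, and $\varphi^{D,\lambda},\psi^{D,\lambda}$ are $\mathbb{R}^{n_{D,\lambda}}$-valued functions with orthonormal coordinates. We choose them measurably in $c$, by the Gram--Schmidt procedure.

Regard the $U_i$ and $V_j$ as the vertices of a complete bipartite graph. Average the product of the edge labels $1_D(Y_{ij})$ over the cycles of a fixed even length $\ell\geq4$ with indices at most $n$. Given $C$, vertex-disjoint cycles are independent. So the average converges in $L^2$ to $\sum_\lambda n_{D,\lambda}\lambda^\ell$. By ($\dagger$) these sums are constant. Hence the singular values and their multiplicities do not depend on $c$.

Next fix two vertices $p,q$, possibly equal. Average over the paths of length $\ell\geq3$ from $p$ to $q$, or over the cycles through $p$ if $p=q$. By the same argument the limit is
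\[ \sum_\lambda\lambda^\ell\langle\zeta^\lambda_p,\zeta^\lambda_q\rangle , \]
where $\zeta_p^\lambda$ is $\varphi^{D,\lambda}(U_i)$ or $\psi^{D,\lambda}(V_j)$ according to the vertex. The series converges absolutely, since $\sum_\lambda\lambda^2|\zeta_p^\lambda|^2\le1$ by Bessel's inequality. Its values for the lengths $\ell$ of the appropriate parity identify each coefficient. So all the inner products $\langle\zeta^\lambda_p,\zeta^\lambda_q\rangle$ are functions of $\W$.

Let $\mathsf F=\prod_{D,\lambda}\mathbb{R}^{n_{D,\lambda}}=\mathsf F_Y\times\mathsf F_b$, where the two parts come from the two algebras. The compact group $O=\prod_{D,\lambda}O(n_{D,\lambda})$ acts on $\mathsf F$. Put
\[ (\xi,\omega)=\varphi(U)\in\mathsf F_Y\times\mathsf F_b,\qquad\eta=\psi(V)\in\mathsf F, \]
and let $\eta'$ be the part of $\eta$ in $\mathsf F_Y$. Inner products identify a sequence of vectors up to an orthogonal map. So the $O$-orbit of the whole sequence $(\xi_i,\omega_i,\eta_j)_{i,j}$ is a function of $\W$.

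\emph{Step 4: the group.} Let $\rho_c$ and $\rho'_c$ be the conditional laws of $(\xi,\omega,a)$ and $\eta$ given $C=c$. They are the limits of the empirical measures in the array. Let $O$ act trivially on the range of $a$. Then the $O$-orbit of $(\rho_C,\rho'_C,\eta_1)$ is a function of both $\W$ and $V_1$, so it is constant. Orbit spaces of compact groups acting on Polish spaces are standard Borel and have Borel sections. We may therefore rotate the bases in \eqref{eq:svd}, measurably in $c$, so that $(\rho_c,\rho'_c)=(\rho,\rho')$ for almost every $c$.

Let $\Gamma\subseteq O$ be the stabilizer of $(\rho,\rho')$. It is compact. Now $C$, $(\xi,\omega,a)$ and $\eta$ are independent, the last two have $\Gamma$-invariant laws, and $\eta$ lies in a single $\Gamma$-orbit. Applying ($\dagger$) to the $O$-orbit of $(\rho,\rho',\xi_1,\omega_1)$ shows that
\begin{equation}\label{eq:orbit}
\text{the $\Gamma$-orbit of }(\xi,\omega)\text{ is determined by }a .
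\end{equation}

We have $\kappa_D(Tu,Tv)=\kappa_{T^{-1}D}(u,v)$. Hence $T$ acts on both $(\xi,\omega)$ and $\eta$ by a linear map $S_C$, which is a fixed permutation of the factors of $\mathsf F$ followed by an element of $O$. For almost every $c$, the map $S_c$, together with the shift on the range of $a$, preserves $\rho$ and $\rho'$. Fix one such map $S$. Then $S_C=\gamma_CS$ with $\gamma_C\in\Gamma$, and $\sigma(\gamma)=S\gamma S^{-1}$ is an automorphism of $\Gamma$.

\emph{Step 5: the entropies of the orbits.} By \eqref{eq:svd}, the conditional law of $Y$ given $(U,V)$ is a function of the orbit of $(\xi,\eta')$. Since $h(Y|U,V)=0$, this orbit determines $Y$. Likewise the orbit of $(\omega,\eta)$ determines $b$.

By the law of large numbers,
\[ \lambda\,\varphi^{D,\lambda}(U_1)=\lim_n\frac1n\sum_{j\le n}1_D(Y_{1j})\,\psi^{D,\lambda}(V_j). \]
So $(C,\xi_1)$ is determined by $(A_1,V_1,V_2,\dots)$. The $V_j$ are independent of $U_1$ given $C$, and therefore $(C,A)$ determines $(C,\xi)$. In the same way $(C,d)$ determines $(C,\omega)$. Moreover,
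\[ h(d|a,C)\geq h(d|a,V)\geq h(b|a,V)=h(b)\geq h(d), \]
so $a\perp(C,d)$. We also know that $a\perp(C,A)$. By \eqref{eq:orbit}, the orbits of $\xi$ and of $\omega$ are constant.

Thus $\xi,\omega,\eta,\eta'$ are uniform on transitive $\Gamma$-spaces $\X_\xi,\X_\omega,\X_\eta,\X_{\eta'}$. By Lemma \ref{lem:twist}, their entropies are $h(\xi|C)$, and so on. Since $(C,\xi,B)$ determines $Y$, Lemma \ref{lem:hull}(ii) and (H2) show that $(C,\xi)$ determines $A$. Similarly $(C,\eta')$ determines $B$. Also $h(\omega|C)\geq h(b|V)=h(b)$. Together with the previous paragraph and $h(V|C)=h(B)$, this gives
\begin{equation}\label{eq:entropies}
h(\X_\xi)=h(A),\qquad h(\X_\eta)=h(\X_{\eta'})=h(B),\qquad h(\X_\omega)=h(b).
\end{equation}

\emph{Step 6: arithmetic.} Let $L$ be an open normal $\sigma$-invariant subgroup. Then $(C,L\xi)$ is a finite extension of $C$, so it is determined by $C$. As $C$ is closed and $\xi$ is independent of $C$, the orbit $L\xi$ is constant. The same holds for the other three points, so Lemma \ref{lem:structure} applies to all four spaces. Write $k_\xi,Z_\xi$, and so on, for its integers and kernels.

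The coordinates in \eqref{eq:svd} are orthonormal, so each orbit spans every factor $\mathbb{R}^{n_{D,\lambda}}$ of its ambient space. Hence $Z_\eta$ is trivial, and $Z_\xi=Z_{\eta'}$. Since $k_{\eta'}\le k_\eta$, the equality $h(\X_\eta)=h(\X_{\eta'})$ forces $h(Z/Z_{\eta'})=h(Z)$. So \eqref{eq:entropies} becomes
\[ h(A)=h(Z)+\log k_\xi,\qquad h(B)=h(Z)+\log k_\eta,\qquad h(b)=h(Z/Z_\omega)+\log k_\omega . \]
Put $g=\gcd(k_\xi,k_\eta)$ and $\mu=h(Z)+\log g$. By Proposition \ref{prop:mahler}, $\mu\in\M$. Clearly $\mu\preceq h(A)$ and $\mu\preceq h(B)$.

We now apply Lemma \ref{lem:gcd} three times. The orbit of $(\eta,\xi)$ determines $Y$, so
\[ \log(k_\xi/g)\le h(\xi|C,\eta,Y)=h(A)-h(Y). \]
This says that $h(Y)\le\mu$. The orbit of $(\eta,\omega)$ determines $b$, and $h(\omega|C,\eta,b)=h(b)-h(b)=0$. So $k_\omega$ divides $k_\eta$. Finally, use the pair $(\xi,\omega)$ with $(C,a)$ in place of $C$. Since $(C,a,\xi)$ determines $U$, we find that $k_\omega$ divides $k_\xi$. Therefore, by \eqref{eq:add},
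\[ \mu-h(b)=h(Z_\omega)+\log(g/k_\omega)\in\M . \qedhere\]
\end{proof}

\subsection{Coordinates in a Cell}
From now on, $(X_e)_{e\in E}$ generates a K-system and has entropy rate function $\phi_w$. We identify a subgraph with the joint variable on its edges. By \eqref{eq:layers}, two edge-disjoint subgraphs are independent if no cycle of their union has edges in both. If they meet only in two vertices $u,v$, then \eqref{eq:layers} gives
\begin{equation}\label{eq:width}
I(F_1;F_2)=\min_{i=1,2}\ \max_{P\subseteq F_i}\ \min_{f\in P}w(f),
\end{equation}
where $P$ ranges over $u$--$v$ paths, provided that both subgraphs contain such a path.

Fix a cell $R=R(e,N)$ with poles $u,v$. Define
\[ Y_R=\bigcap_P\overline P, \]
where $P$ ranges over the $u$--$v$ paths in $R$. For every variable $J$,
\begin{equation}\label{eq:common}
I(J;R|P)=0\text{ for all such }P\quad\Longrightarrow\quad I(J;R|Y_R)=0\ \text{ and }\ I(J;R)\le h(Y_R).
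\end{equation}
Indeed, by Proposition \ref{prop:ci}, each $\mathbb{E}[g(J)\mid\overline R]$ is measurable with respect to every $\overline P$. By \eqref{eq:width}, this applies to any $u$--$v$ path $J$ of $G_e$ through $e$. In particular,
\begin{equation}\label{eq:lower}
w(e)\le h(Y_R).
\end{equation}

For a vertex $z\neq u,v$ of $N$, a \emph{route} at $z$ is a pair $(P,Q)$ of paths, from $z$ to $u$ and from $z$ to $v$, which meet only in $z$.

\begin{lemma}\label{lem:routes}
Any two routes at $z$ in $R$ are connected by a sequence of routes in which one path changes at a time.
\end{lemma}
\begin{proof}
It is enough to prove this in $N$. Choose internally disjoint $z$--$u$ paths $P_1,P_2,P_3$. Among the routes reachable from a given one, take $(P,Q)$ with the fewest edges outside $P_1\cup P_2\cup P_3$. Choose $i$ so that the route does not use the first edge of $P_i$. Let $q$ be the first vertex of $P_i$ after $z$ that lies on $P$ or $Q$. We can replace the segment of that path from $z$ to $q$ by the segment of $P_i$. By minimality, the old segment lies in $P_1\cup P_2\cup P_3$. This forces $q=u$ and $P=P_j$ for some $j\ne i$.

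So from any route we can reach one whose second path forms a route with two of the three paths $P_l$. Any two such pairs of paths have a member in common.
\end{proof}

By Lemmas \ref{lem:hull} and \ref{lem:routes}, the hull $\alpha_z$ of $Y_R$ in $P$ against $Q$ does not depend on the route. Neither does the hull $\beta_z$ in $Q$ against $P$. By Lemma \ref{lem:hull}, $(\alpha_z,\beta_z)$ determines $Y_R$, and each of the two is its own hull against the other. One may think of $\alpha_z$ and $\beta_z$ as the positions of $u$ and $v$ as seen from $z$. Let $\alpha_u$ be trivial. Let $R^u$ be the union of the networks of the edges of $N-u$.

\begin{lemma}\label{lem:transport}
Let $z,z'\ne v$ be distinct vertices of $N$. The following statements hold, and so do the symmetric ones for $\beta$.
\begin{itemize}
\item[(i)] If $t$ is a $z$--$z'$ path in $G_e-v$, then $(\alpha_z,t)$ determines $\alpha_{z'}$.
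\item[(ii)] All the $\alpha_z$ with $z\neq u$ have the same entropy $m_u$.
\item[(iii)] $\alpha_z\perp\alpha_{z'}$ and $\alpha_z\perp R^u$.
\end{itemize}
\end{lemma}
\begin{proof}
First let $zz'$ be an edge of $N-u-v$, and let $t$ be a path across its network. Since $N-z'$ is 2-connected, there is a route at $z$ that avoids $z'$. So $(\alpha_z,\beta_z)\perp t$, and similarly $(\alpha_{z'},\beta_{z'})\perp t$.

Some cycle of $N$ contains $uv$ and $zz'$. After exchanging $z$ and $z'$ if necessary, there is thus a $u$--$v$ path in $R$ that consists of a path $P$ from $u$ to $z$, the path $t$, and a path $Q$ from $z'$ to $v$. Since $(\alpha_z,t,Q)$ determines $Y_R$, Lemma \ref{lem:hull}(ii) shows that $(\alpha_z,t)$ determines $\alpha_{z'}$. For the other direction, note that
\[ h(Y_R|\alpha_{z'},t,\beta_z)=I(P;Y_R|\alpha_{z'},t,\beta_z)\le I(P;Q|\alpha_{z'},t,\beta_z)\le I(P,\alpha_{z'};Q,\beta_z|t)=0 . \]
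Also $(P,t)\perp\beta_z$, because $P\perp(t,\beta_z)$ and $t\perp\beta_z$. Since $\alpha_z$ is the hull in $P$ against $\beta_z$, it is determined by $(\alpha_{z'},t)$. Hence $h(\alpha_z)=h(\alpha_z|t)=h(\alpha_{z'}|t)=h(\alpha_{z'})$. As $N-u-v$ is connected, (ii) follows.

If $uz$ is an edge of $N$, any path across its network is the first half of a route, so it determines $\alpha_z$. A path in $G_e-v$ between vertices of $N$ is a concatenation of paths across networks of $N-v$. This proves (i).

There are paths from $u$ to $z$ and to $z'$ in $N-v$ that meet only in $u$, so $\alpha_z\perp\alpha_{z'}$. For a neighbor $z_0\neq v$ of $u$ in $N$, we have $\alpha_{z_0}\perp R^u$. If $z\ne u$, then $\alpha_z$ and $\alpha_{z_0}$ determine each other given $R^u$. So $h(\alpha_z|R^u)=m_u$, which proves (iii).
\end{proof}

Let $z\ne u,v$ be any vertex of $N$. Choose an edge $zz'$ of $N-u-v$ and a path $t$ across its network. We have shown that (H1) and (H2) hold for
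\begin{equation}\label{eq:chart}
(C,A,A',B,B',Y)=(t,\alpha_z,\alpha_{z'},\beta_z,\beta_{z'},Y_R).
\end{equation}
The next two lemmas compare different cells. The first will give (A1), and the second (A2).

\begin{lemma}\label{lem:inner}
If $R'\subsetneq R$ is another cell for the same edge $e$, then $\min(m_u,m_v)\le h(Y_{R'})$. If $f\in R$, then $\min(m_u,m_v)\le w(f)$.
\end{lemma}
\begin{proof}
For the second statement, take $R'=\{f\}$ and $Y_{R'}=\overline{X_f}$; then \eqref{eq:common} still holds. In both cases $R'$ lies in the network of an edge $zz'\neq uv$ of $N$. By symmetry, assume that $z,z'\neq v$ and $z'\neq u$.

Take a $z$--$z'$ path in this network that crosses $R'$, and let $Q$ be its part outside $R'$. Put $J=(\alpha_z,Q,\alpha_{z'})$. For each path $P$ across $R'$, the triple $(\alpha_z,Q,P)$ determines $\alpha_{z'}$. By Lemma \ref{lem:transport}(iii), $(\alpha_z,Q)\perp R'$. Hence $I(J;R'|P)=0$, and \eqref{eq:common} gives
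\[ h(Y_{R'})\geq I(J;R')\geq h(\alpha_{z'}|\alpha_z,Q). \]
Some cycle of $N-v$ contains $u$ and $zz'$. Its arcs from $u$ to $z$ and to $z'$ give paths in $R$ which, together with $Q$, form a forest. So the last entropy is $m_u$.
\end{proof}

Call $(e,N)$ the \emph{parent} of $(f,N')$ if $G_f$ is a block of $G_e-e$ and $V(N')\subseteq V(N)$. Each pair has at most one parent. Any two pairs compared in (A2) are linked by a chain of parents.

\begin{lemma}\label{lem:parent}
Let $(e,N)$ be the parent of $(f,N')$, with cells $R,R'$ and poles $u,v$ and $x,y$. If $\{x,y\}=\{u,v\}$, then $R'=R$. Otherwise we can name the poles, choose the variables \eqref{eq:chart} for $R'$, and choose $a,b,d$, so that (H3) holds and $h(b)=m_u$.
\end{lemma}
\begin{proof}
The cell $R$ is 2-connected, avoids $e$, and contains $V(N')$. So $R\subseteq G_f$. If the poles agree, then both cells consist of the poles and the same component of $G_f-u-v$, with its incident edges. Assume from now on that the poles do not agree. We write $\alpha,\beta$ for the hulls of $R$ and $\alpha',\beta'$ for those of $R'$. In this proof, networks are those of $N'$ in $G_f$.

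\emph{Naming the poles.} The network of $xy$ does not contain both $u$ and $v$. Otherwise $\{x,y\}$ would separate one of them from a third vertex of $N'$ in $R+uv$, and $N$ would not be 3-connected. Name them so that $v$ is not in this network.

Call an edge of $N'$ \emph{clean} if its network contains neither $u$ nor $v$. We claim that some edge adjacent to $xy$ is clean, unless $N'$ is $K_4$ on $\{x,y,u,v\}$. If $u=x$, then at most one of the other edges at $y$ is not clean, and there are at least two. The case $u=y$ is the same. Otherwise each of $u,v$ spoils at most one of the other edges at $x$, and at most one at $y$. If all are spoiled, then $x$ and $y$ have degree three and have $u,v$ as common neighbors. By 3-connectivity there are no further vertices. This proves the claim.

If there is a clean edge adjacent to $xy$, name $x,y$ so that it is $zy$. In the exceptional case put $z=v$. In both cases $x\neq v$, $y\notin\{u,v\}$ and $z\neq u$. Use \eqref{eq:chart} for $R'$ at the vertex $z$, so that
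\[ A=\alpha'_z,\qquad B=\beta'_z,\qquad Y=Y_{R'},\qquad\text{and put}\qquad a=\alpha_x,\qquad b=\alpha_y . \]
By Lemma \ref{lem:transport}, $a\perp b$ and $h(b)=m_u$.

\emph{The variable $a$ is independent of $(A,B)$.} This is trivial if $x=u$. Otherwise, as $N'$ is 3-connected, $R'$ has an $x$--$z$ path avoiding $y$ and $u$, and a $y$--$z$ path avoiding $x$ and $u$. These determine $A$ and $B$. They join vertices of $N$ and avoid $u$, so they lie in $R^u$. Now use Lemma \ref{lem:transport}(iii).

\emph{The pair $(a,Y)$ determines $b$.} Let $J$ be an $x$--$y$ path of $G_f$ through $f$. By \eqref{eq:common}, $I(J;R'|Y)=0$. The path $J$ avoids $v$, and $R'-v$ is connected. So $b$ is determined by $(a,J)$ and by $(a,R')$, and
\[ h(b|a,Y)\le I(J;R'|a,Y). \]
If $u$ is a vertex of $J$, then $J$ determines $a$. If $u$ is a vertex of $R'$, then $R'$ determines $a$. If it is neither, then $J\cup R'\subseteq R^u$ is independent of $a$. In each case the right side is zero.

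\emph{The variable $d$.} Let $P$ be a path across the network of $zy$. It determines $B$, so $(a,A,P)$ determines $b$. We check below that $(a,A)\perp P$. Let $d$ be the hull of $b$ in $(a,A)$ against $P$. By Lemma \ref{lem:hull}(i), $(d,B)$ determines $b$. It remains to show that $h(d)\le m_u$.

Suppose that $zy$ is clean. The variables $a$ and $\alpha_z$ are determined by paths from $u$ in $R-v-y$, and $A$ is determined by an $x$--$z$ path in $R'-y$. None of these paths enters the interior of the network of $zy$. So $(a,A,\alpha_z)\perp P$. Since $(\alpha_z,P)$ determines $b$, Lemma \ref{lem:hull}(ii) shows that $\alpha_z$ determines $d$. Hence $h(d)\le m_u$.

In the exceptional case, choose a path $P_{pq}$ across each network, with $P_{vy}=P$. The triple $(a,A,P_{uv})$ is determined by the cycle $P_{ux}\cup P_{xv}\cup P_{uv}$, so it is independent of $P$. The pair $(P_{ux},\beta'_u)$ determines $(a,Y)$, and hence $b$. But $b$ and $\beta'_u$ are determined by $P_{uy}$, which is independent of $P_{ux}$. So $\beta'_u$ alone determines $b$, and therefore $(P_{uv},P)$ determines $b$. By Lemma \ref{lem:hull}(ii), $P_{uv}$ determines $d$. Thus
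\[ h(d)\le I(P_{uv};a,A)\le h(a)+I(P_{uv};P_{xv})=m_u . \qedhere\]
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main}, (a) implies (c))]
We define the numbers $\mu(e,N)\in\M$, parents first, so that
\begin{equation}\label{eq:mu}
h(Y_{R(e,N)})\le\mu(e,N),\qquad\mu(e,N)\preceq m_u,\qquad\mu(e,N)\preceq m_v ,
\end{equation}
where $m_u,m_v$ belong to the cell $R(e,N)$.

For a pair with no parent, apply Lemma \ref{lem:rigid} to \eqref{eq:chart} with trivial $a,b,d$. Now let $(f,N')$ have the parent $(e,N)$. If the two pairs have the same poles, they have the same cell, and we put $\mu(f,N')=\mu(e,N)$. Otherwise apply Lemma \ref{lem:rigid} to the variables of Lemma \ref{lem:parent}. This gives a number $\mu(f,N')$ that satisfies \eqref{eq:mu} for its own cell, and
\[ \mu(e,N)\preceq m_u=h(b)\preceq\mu(f,N'). \]
So (A2) holds by transitivity. Condition (A1) follows from \eqref{eq:lower}, \eqref{eq:mu} and Lemma \ref{lem:inner}. Since (b) implies (a), the theorem is proved.
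\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:cases})]
In (i) there are no cores. In (ii) there is at least one, and (A1) forces every $\mu(e,N)$ to equal $c$. In (iii) there is exactly one pair $(e,N)$, and its cell consists of the five heaviest edges.

In (iv), order the edges by decreasing larger endpoint. For $k\geq4$, the first edge $e$ with larger endpoint $k$ has $G_e=K_k$, and (A1) forces $\mu(e,K_k)=a_k$. So the stated condition is necessary by (A2). If it holds, take $\mu(e,N)=w(e)$ for every pair.
\end{proof}

\section*{Discussion}
Ergodicity alone would make the question trivial. Take an i.i.d.\ source that realizes a constant integer weight $k\geq\max w$, and an independent irrational rotation $(\theta_n)$ of $[0,1)$. Let edge $e$ erase its symbol at time $n$ unless $k\theta_n<w(e)$. By \eqref{eq:layers}, this ergodic source has entropy rate function $\phi_w$, whatever $w$ is. The rotation is a clock of entropy rate zero, and a trivial tail says exactly that the source contains no such clock.

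Theorem \ref{thm:main} does not decide when $\phi_w$ belongs to $\Gamma_n^*$ itself. For that question admissibility is necessary, but it is not sufficient, as the triangle shows. The comparison separates two kinds of obstruction. The integrality forced by a single cycle in \cite{zy97,rge} disappears when memory is allowed. The group forced by a 3-connected subgraph survives, as a compact group in place of a finite one.

Our necessity proof uses the vertices of the graph in an essential way. We do not know the corresponding characterization of real weights for regular or binary matroids.

\section*{Appendix}
\begin{proof}[Proof of Proposition \ref{prop:ci}]
Let $\mathcal P$ be a finite $X$-measurable partition. Put
\[ \mathcal F_k=C\vee\bigvee_{j\geq k}T^{-j}\mathcal P,\qquad\mathcal T=\bigcap_{k\geq1}\mathcal F_k . \]
Then $\mathcal T$ is invariant and $C\subseteq\mathcal T\subseteq\mathcal F_1$. So $h(\mathcal P|\mathcal T)=H(\mathcal P|\mathcal F_1)=h(\mathcal P|C)$. The chain rule gives $h(\mathcal P|C)=h(\mathcal T|C)+h(\mathcal P|\mathcal T)$. Hence $h(\mathcal T|C)=0$, and $\mathcal T=C$ by hypothesis.

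Passing from $T$ to $T^k$ multiplies the entropies of variables by $k$, so $I(X;Y|C)=0$ also holds for $T^k$. Apply this to the $T^k$-process generated by $\mathcal P$. We get
\[ H(\mathcal P|\mathcal F_k)\le h_{T^k}(\mathcal P|C)=h_{T^k}(\mathcal P|Y,C)\le H(\mathcal P|Y,C). \]
As $k\to\infty$, the left side tends to $H(\mathcal P|\mathcal T)=H(\mathcal P|C)$. So $\mathcal P$ is independent of $Y$ given $C$. Since $\mathcal P$ was arbitrary, the same holds for $X$.
\end{proof}

\end{document}
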